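# Effective Ranks and the Curse of Dimensionality in Low-Rank Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-Reduced Sketching (VRS), due to Peng, Khoo and Wang, estimates a smooth density of Tucker ranks $(r_1,\ldots,r_d)$ at the univariate rate multiplied by $\prod_j r_j$. We determine how far this exponential factor can be reduced for bounded densities. Each range of the density has an *effective rank*, which is the value of a one-dimensional optimal design problem. Up to powers of $d$, the product of the ranks can be replaced by the product of the effective ranks, and by nothing smaller. The upper bound requires no knowledge of the ranges, and the lower bound holds even when they are known. More generally, we find the minimax risk at every sample size up to powers of $d$. As a consequence, for a common range, the sample size needed for inverse-polynomial accuracy is $\exp(d^{1-\beta+o(1)})$, where $\beta$ is a rational number determined by that range. The possible values of $\beta$ are exactly $1$ and the rationals in $[0,1/2]$. Already at rank three, the sample size can be quasi-polynomial, stretched exponential or exponential in $d$.

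***Keywords—*** Density estimation, Tucker rank, minimax lower bounds, optimal design, sums of squares

## 1 Introduction

Low-rank structure lets a multivariate density be estimated at a rate whose exponent does not depend on the dimension. In the Tucker model, however, the dimension returns through the core tensor, which has exponentially many entries. These entries cannot all vary freely, because the density must remain nonnegative and bounded. This paper determines how many of them matter statistically.

### 1.1 Effective ranks

Let $Z_1,\ldots,Z_N$ be independent observations from a bounded density $A^*\in W_2^\alpha([0,1]^d)$. Under a singular gap condition, Peng, Khoo and Wang (2024) prove that

$$
\|\widehat A_{\rm VRS}-A^*\|^2=O_{\mathbb P}\bigg(\frac{\prod_{j=1}^d r_j}{N^{2\alpha/(2\alpha+1)}}+\xi^{*2}\bigg), \tag{1}
$$

where $\xi^*$ is the error of the best approximation of ranks $(r_1,\ldots,r_d)$. For the closely related Poisson intensity problem, Xu et al. (2025) obtain

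$$
O_{\mathbb P}\bigg(\bigg\{\frac{\sum_j r_j}{N^{2\alpha/(2\alpha+1)}}+\frac{\prod_j r_j}{N}\bigg\}\log N+\xi^{*2}\bigg), \tag{2}
$$

under a gap condition and, for scalar modes, $d<2\alpha+2$. Neither bound is informative until $N$ exceeds $\prod_j r_j$.

We show that the correct answer depends on the ranges $U_1,\ldots,U_d$ of the density, and not only on their dimensions. Section 2 defines effective ranks $\rho_t(U_j)\le r_j^{1-t}$ for $0<t<1$. Set

$$
\mathcal E_N(\mathbf U)=\inf_{0<t<1}\frac{\prod_{j=1}^d\rho_t(U_j)}{N^{1-t}},\qquad \mathbf U=(U_1,\ldots,U_d). \tag{3}
$$

For ranges containing the constants, Theorem 1 shows that $\mathcal E_N(\mathbf U)$ is the minimax risk, up to a power of $d$, for every $N$. Theorem 2 shows that not knowing the ranges adds only the univariate rate, again up to a power of $d$. In a bound of the form (1) valid for all $N$, the best possible factor is therefore

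$$
d^{O(1)}\prod_{j=1}^d\rho_{1/(2\alpha+1)}(U_j).
$$

For a common range of dimension at least two, this is always exponential in $d$, and always exponentially smaller than $\prod_j r_j$.

Theorem 3 classifies the resulting sample complexities. The table shows three cases with $U_j=U$ and target $\mathbf L_2$ accuracy $d^{-\alpha-7}$. Each has rank three, so VRS needs at least a constant multiple of $3^d$ observations in all of them (Remark 2).

| Range $U$ | Necessary and sufficient sample size |
|---|---|
| $\operatorname{Span}\{1,\cosh z,\sinh z\}$ | $\exp\big(\Theta(\log^2 d)\big)$ |
| $\operatorname{Span}\{1,z,z^2\}$ | $\exp\big(\Theta(\sqrt d\,\log^{3/2}d)\big)$ |
| $\operatorname{Span}\{1,\cos 2\pi z,\sin 2\pi z\}$ | $3^{d+o(d)}$ |

### 1.2 Related literature

Rates with a dimension-free exponent were obtained for nonnegative low-rank models by Vandermeulen and Ledent (2021). Chhor, Klopp and Tsybakov (2024) study minimax rates for low-rank bivariate densities. The term $\prod_j r_j$ in (2) is the parameter count of the core, familiar from finite tensor models (Han, Willett and Zhang, 2022). These works describe the low-rank structure through the ranks. McDonald (2017) allows $d$ to grow, without a rank constraint. Peng, Yang, Khoo and Wang (2024) obtain polynomial dependence on $d$ by assuming interactions of bounded order. Our model allows interactions of every order.

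Several of our tools come from earlier work. Comparing series estimators with inscribed hyperrectangles goes back to Donoho, Liu and MacGibbon (1990). Javanmard and Zhang (2012) and Juditsky and Nemirovski (2018) prove near-optimality of linear estimators over polytopes and ellitopes in Gaussian noise. For our classes, their characterizations would be optimization problems in dimension $\prod_j r_j$, whereas (3) involves one coordinate at a time.

Aubrun and Müller-Hermes (2024) combine product measures with random tensors to compute asymptotic norms of tensor powers of operators. We use the same two devices. The embedding relevant here has norm one, so its norm does not determine the risk, and we need the whole family $\rho_t$. The dual formula for $\rho_t$ is a form of the equivalence theorem of Kiefer (1974). The exponent in Theorem 3 is related to Hölder error bounds for linear matrix inequalities (Sturm, 2000). The identity in Example 3 is a sum-of-squares form of the arithmetic–geometric mean inequality, of the kind studied by Reznick (1989).

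To our knowledge, the risk formula (3) and the classification in Theorem 3 are new.

### 1.3 Organization

Section 2 treats known ranges and Section 3 treats unknown ones. Section 4 classifies the sample complexity, Section 5 gives examples, and Section 6 concludes. The appendices contain the proofs.

### 1.4 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathbf L_2$ norm and inner product on a unit cube, and $|\cdot|$ for the Euclidean norm. The smoothness $\alpha\ge1$ is an integer, and $\|f\|_{W_2^\alpha}^2$ is the sum of the squared norms of all partial derivatives of total order at most $\alpha$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

The range of $B\in\mathbf L_2([0,1]^d)$ in the variable $z_j$ is the space of functions $\int B(z_j,y)g(y)\,dy$ with $g\in\mathbf L_2$, where $y$ collects the other variables. Its dimension is the $j$th Tucker rank. For finite-dimensional spaces $U_j$, we have $B\in U_1\otimes\cdots\otimes U_d$ exactly when each range of $B$ lies in the corresponding $U_j$.

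### 1.5 Background: sums of squares and designs

Let $U\subset C[0,1]$ have dimension $n$ and an orthonormal basis $u=(u_1,\ldots,u_n)^\top$. For an $n\times n$ matrix $\Sigma\succeq0$ and a probability measure (a *design*) $\nu$ on $[0,1]$, put

$$
q_\Sigma(z)=u(z)^\top\Sigma\,u(z),\qquad G(\nu)=\int uu^\top d\nu .
$$

If $\Sigma=\sum_l c_lc_l^\top$ and $\psi_l=c_l^\top u$, then $q_\Sigma=\sum_l\psi_l^2$. The nonzero eigenvalues of $\Sigma$ are then those of the Gram matrix of the $\psi_l$. Define

$$
\mathcal K(U)=\{\Sigma\succeq0:\ q_\Sigma(z)\le1\text{ for all }z\in[0,1]\}.
$$

Since $\int q_\Sigma=\operatorname{Tr}\Sigma$, this is a compact convex set of matrices of trace at most one.

## 2 The minimax risk for given ranges

**Definition 1.** For $0<t<1$, the effective rank of $U$ is

$$
\rho_t(U)=\max_{\Sigma\in\mathcal K(U)}\operatorname{Tr}\Sigma^t .
$$

It does not depend on the choice of orthonormal basis.

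**Lemma 1.** *Let $n=\dim U$ and $s=t/(1-t)$.*

*(a) $\rho_t(U)=\min_\nu\{\operatorname{Tr}G(\nu)^{-s}\}^{1-t}$, where the trace is infinite if $G(\nu)$ is singular.*

*(b) $\rho_t(U)\le n^{1-t}$, with equality exactly when $|u(z)|^2$ is constant.*

*(c) If $1\in U$ and $n\ge2$, then $\rho_t(U)>1$.*

*(d) The function $t\mapsto\log\rho_t(U)$ is convex and nonincreasing.*

By (b), $\mathcal E_N(\mathbf U)\le\min\{1,\prod_j\dim U_j/N\}$.

Fix $M,L\ge2$. Let $\mathcal F(\mathbf U)$ be the set of densities $A\in U_1\otimes\cdots\otimes U_d$ with $\|A\|_\infty\le M$ and $\|A\|_{W_2^\alpha}\le L$. Its minimax risk is

$$
R_N(\mathbf U)=\inf_{\widehat A}\sup_{A^*\in\mathcal F(\mathbf U)}\mathbb E\|\widehat A-A^*\|^2 .
$$

**Assumption 1.** Each $U_j\subset W_2^\alpha([0,1])$ has finite dimension $r_j\ge2$ and contains the constants. For some $b\ge1$, every $v\in U_j$ satisfies $\|v\|_{W_2^\alpha}\le b\|v\|$.

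For a common range $U_j=U$, the constant $b$ exists automatically. The condition $1\in U$ is then forced if the class is to be nonempty for all $d$. Indeed, any member satisfies $1=\langle A,1\rangle\le\sqrt M\,\|\mathcal P_U1\|^d$, where $\mathcal P_U$ is the orthogonal projection onto $U$.

**Theorem 1.** *Under Assumption 1, there is $c=c(\alpha,b)>0$ such that, for all $d\ge2$ and $N\ge1$,*

$$
c\,d^{-\alpha-6}\,\mathcal E_N(\mathbf U)\ \le\ R_N(\mathbf U)\ \le\ 2M^2\,\mathcal E_N(\mathbf U).
$$

**Corollary 1.** *Under the same assumption, for every $0<t<1$,*

$$
\frac c2\,d^{-\alpha-6}\prod_{j=1}^d\rho_t(U_j)\ \le\ \sup_{N\ge1}N^{1-t}R_N(\mathbf U)\ \le\ 2M^2\prod_{j=1}^d\rho_t(U_j).
$$

The proofs are in Appendix A. With $t=1/(2\alpha+1)$, the corollary limits how far the factor in (1) can be reduced, for each choice of ranges. It concerns bounds valid at all sample sizes, including those excluded by the gap condition behind (1).

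**Remark 1.** The uniform reference density can be replaced by any known positive continuous product density $p=\prod_jp_j$. The coordinatewise probability integral transform preserves Tucker ranks. It turns the condition $A\le Mp$ into a sup-norm bound, and the loss $\int(\widehat A-A)^2/p$ into squared $\mathbf L_2$ loss. Our results thus cover bounded perturbations of a mean-field model, with smoothness measured in the transformed coordinates.

**Remark 2.** VRS ends by projecting an independent half-sample onto an estimated space of dimension $D=\prod_jr_j$. Let $\{e_i\}$ be an orthonormal basis of that space. If $1/2\le A^*\le M$, the conditional variance of the output is

$$
\frac2N\sum_i\Big(\int e_i^2A^*-\langle e_i,A^*\rangle^2\Big)\ge\frac{D-2M}{N}.
$$

So VRS pays for the whole core, however accurately it recovers the ranges.

## 3 Density estimation with unknown ranges

The next result uses one estimator for all ranges. It allows misspecification and needs no singular gap.

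**Theorem 2.** *Fix $\alpha,M,L$ and an integer $r$. There is $C=C(\alpha,M,L,r)$ such that, for all $d$ and $N$, some estimator $\widetilde A$ has the following property. Let $A^*$ be any density with $\|A^*\|_\infty\le M$ and $\|A^*\|_{W_2^\alpha}\le L$. Let $U_j\subset C[0,1]$ be any nonzero spaces of dimension at most $r$, and let $B\in U_1\otimes\cdots\otimes U_d$ satisfy $\|B\|_\infty\le M$. Then*

$$
\mathbb E\|\widetilde A-A^*\|^2\le Cd\,\big\{\|A^*-B\|^2+\mathcal E_N(\mathbf U)\big\}+Cd^2N^{-2\alpha/(2\alpha+1)} .
$$

The proof is in Appendix B. For $A^*\in\mathcal F(\mathbf U)$, taking $B=A^*$ gives

$$
\mathbb E\|\widetilde A-A^*\|^2\le C\,\frac{d\prod_j\rho_{1/(2\alpha+1)}(U_j)+d^2}{N^{2\alpha/(2\alpha+1)}},
$$

which matches Corollary 1 up to a power of $d$.

Both statistical terms in Theorem 2 are necessary up to powers of $d$. Theorem 1 accounts for $\mathcal E_N(\mathbf U)$. The classical univariate lower bound (Bretagnolle and Huber, 1979) accounts for $N^{-2\alpha/(2\alpha+1)}$, because densities depending only on $z_1$ have rank one.

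## 4 Sample complexity in high dimensions

Fix a finite-dimensional space $U\subset W_2^\alpha([0,1])$ with $1\in U$ and $\dim U\ge2$. Define

$$
N^*(d,\epsilon)=\min\{N:\ R_N(U,\ldots,U)\le\epsilon^2\}.
$$

A *nontrivial sum of squares* is a finite sum $\sum_l\psi_l^2$ with all $\psi_l\in U$ and at least one $\psi_l$ nonconstant.

**Theorem 3.** *There is a rational number $\beta=\beta(U)\in[0,1]$ such that, for all sufficiently large $d$ and all $e^{-d}\le\epsilon\le d^{-\alpha-7}$,*

$$
\log N^*(d,\epsilon)\asymp K\log\frac{ed}{K},\qquad K=d^{1-\beta}\Big(\log\frac1\epsilon\Big)^{\beta}. \tag{4}
$$

*The constants do not depend on $d$ or $\epsilon$. Moreover:*

*(a) $\beta=0$ exactly when $1$ is a nontrivial sum of squares. In that case, if also $\log(1/\epsilon)=o(d)$, then*

$$
\frac{\log N^*(d,\epsilon)}{d}\longrightarrow H^*(U):=\max\{-\operatorname{Tr}\Sigma\log\Sigma:\ \Sigma\succeq0,\ q_\Sigma\equiv1\}.
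$$

*(b) If $U$ contains a nontrivial sum of squares, then $\beta\le1/2$. Otherwise $\beta=1$.*

*(c) Every number in $(\mathbb Q\cap[0,1/2])\cup\{1\}$ equals $\beta(U)$ for some space $U$ of analytic functions.*

Part (c) follows from the examples below, and the rest is proved in Appendix C.

Part (b) is a gap theorem. At inverse-polynomial accuracy in the stated range, the sample complexity is either $\exp(\Theta(\log^2d))$ or at least $\exp(c\sqrt d\log^{3/2}d)$. No range gives anything in between.

Some upper restriction on $\epsilon$ is needed in (4). The cosine coefficients of $A^*$ satisfy $\sum_{\mathbf k}\pi^2|\mathbf k|^2a_{\mathbf k}^2\le L^2$. Keeping the at most $(d+1)^T$ frequencies with $|\mathbf k|^2\le T=\lceil L^2/\epsilon^2\rceil$ shows that $N^*$ is polynomial in $d$ for each fixed $\epsilon$.

## 5 Examples of ranges

**Example 1 (Trigonometric ranges).** Let $U$ be spanned by $1$, $\cos2\pi lz$ and $\sin2\pi lz$ for $1\le l\le k$, and put $n=2k+1$. Then $|u|^2\equiv n$, so

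$$
\rho_t(U)=n^{1-t},\qquad \mathcal E_N=\min\{1,n^d/N\},\qquad\beta=0,\qquad H^*(U)=\log n .
$$

Here the core term in (2) is sharp up to powers of $d$.

**Example 2 (Affine and hyperbolic ranges).** Let $U=\operatorname{Span}\{1,z\}$, with basis $1,\sqrt3(2z-1)$. The uniform design on $\{0,1\}$ has $G=\operatorname{diag}(1,3)$. The matrix $\operatorname{diag}(1,3^{-s-1})/(1+3^{-s})$ lies in $\mathcal K(U)$. These give matching bounds in Lemma 1(a), so

$$
\rho_t(U)=\big(1+3^{-t/(1-t)}\big)^{1-t}.
$$

For $\alpha=1$, the factor $2^d$ in (1) therefore improves to $(1.355\ldots)^d$ and no further, up to powers of $d$.

A nontrivial sum of squares has a positive $z^2$ coefficient, so $\beta=1$. For $\operatorname{Span}\{1,e^z,e^{-z}\}$, such a sum has a positive coefficient on $e^{2z}$ or $e^{-2z}$, so again $\beta=1$.

**Example 3 (Polynomial ranges).** Let $a\ge1$ and $k\ge2a$ be integers, and let

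$$
U=\operatorname{Span}\{1,z^a,z^{a+1},\ldots,z^k\}.
$$

Lemma 6 shows that $\beta=a/k$, which realizes every rational in $(0,1/2]$. In particular, for polynomials of degree at most $k$ in each variable and $\epsilon=d^{-\alpha-7}$,

$$
N^*(d,\epsilon)=\exp\big(\Theta(d^{1-1/k}\log^{1+1/k}d)\big),
$$

although the core has $(k+1)^d$ entries. These are the ranges that appear in the Taylor expansion example of Peng, Khoo and Wang (2024).

## 6 Conclusion

For bounded Tucker densities, the dimension enters the minimax risk through a product of effective ranks. Sum-of-squares identities within a range decide whether the sample complexity is exponential, stretched exponential or quasi-polynomial.

Three limitations remain. The powers of $d$ have not been optimized. If $M$ grows exponentially with $d$, the lower bound still holds but need not be sharp. Finally, the estimator in Theorem 2 uses exhaustive search, and we do not know whether a sketching algorithm can match it.

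## Appendix A. Proofs related to Theorem 1

### A.1 The upper bound

Fix $t$ and take the basis $\{e_i\}$ and the set $I$ from Lemma 2 below. Estimate $\langle A^*,e_i\rangle$ by $N^{-1}\sum_le_i(Z_l)$ for $i\in I$, and by zero otherwise. Each estimated coefficient is unbiased with variance at most $M/N$. The risk is therefore at most $(M^2+M)\mathcal E_{N,t}$. Taking the infimum over $t$ gives the upper bound. ∎

**Lemma 2.** *Let $U_j\subset C[0,1]$ be nonzero finite-dimensional spaces, and put $\mathcal E_{N,t}=N^{t-1}\prod_j\rho_t(U_j)$. There are orthonormal bases $\{e_{j,l}\}$ of the $U_j$, with products $e_i=\bigotimes_je_{j,i_j}$, and a set $I$ of at most $N\mathcal E_{N,t}$ multi-indices, such that every $B\in\bigotimes_jU_j$ satisfies*

$$
\sum_{i\notin I}\langle B,e_i\rangle^2\le\|B\|_\infty^2\,\mathcal E_{N,t}.
$$

*Proof.* Let $\nu_j$ be an optimal design in Lemma 1(a). Choose $\{e_{j,l}\}$ to diagonalize $G(\nu_j)$, with eigenvalues $g_{j,l}$, and put $g_i=\prod_jg_{j,i_j}$. Since $B$ is continuous,

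$$
\sum_ig_i\langle B,e_i\rangle^2=\int B^2\,d(\nu_1\otimes\cdots\otimes\nu_d)\le\|B\|_\infty^2 .
$$

So $I=\{i:g_i\le1/\mathcal E_{N,t}\}$ gives the tail bound. As $1+s=1/(1-t)$,

$$
\#I\le\mathcal E_{N,t}^{-s}\sum_ig_i^{-s}=\mathcal E_{N,t}^{-s}\prod_j\rho_t(U_j)^{1+s}=N\mathcal E_{N,t}.\qquad∎
$$

### A.2 The lower bound

For $v\in U_j$ we have $\|v\|_\infty\le\|v\|+\|v'\|\le\sqrt2\,b\|v\|$. Hence an orthonormal basis $u$ of $U_j$ satisfies $|u(z)|^2\le2b^2$. Set

$$
h=\frac1{2b^2d},\qquad \ell=\log\frac1h>1 .
$$

**Step 1. Matrices that work for all $t$.** Let $\mathcal K_j'$ consist of the matrices in $\mathcal K(U_j)$ whose eigenvalues are at least $h$. If $\Sigma\in\mathcal K(U_j)$, then $(1-1/d)\Sigma+h\,\mathrm{Id}\in\mathcal K_j'$. Thus

$$
\max_{\Sigma\in\mathcal K_j'}\operatorname{Tr}\Sigma^t\ge(1-1/d)\rho_t(U_j).
$$

On $[0,1]\times\prod_j\mathcal K_j'$, define

$$
F(t;\Sigma_1,\ldots,\Sigma_d)=(t-1)\log N+\sum_j\log\operatorname{Tr}\Sigma_j^t .
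$$

This function is continuous, convex in $t$, and concave in the matrices. Since $(1-1/d)^d\ge1/4$, its maximum over the matrices is at least $\log(\mathcal E_N/4)$ for $0<t<1$. By continuity the same holds at $t=0$ and $t=1$. The minimax theorem now gives $\Sigma_j\in\mathcal K_j'$ with

$$
F(t):=F(t;\Sigma_1,\ldots,\Sigma_d)\ge\log(\mathcal E_N/4)\quad\text{for all }t\in[0,1]. \tag{5}
$$

Let $\lambda_{j,l}\in[h,1]$ be the eigenvalues of $\Sigma_j$, and let $e_{j,l}\in U_j$ be the corresponding orthonormal functions. For a multi-index $i$, put

$$
\lambda_i=\prod_j\lambda_{j,i_j},\qquad e_i=\bigotimes_je_{j,i_j},\qquad w_i=\min\{\lambda_i,1/N\}.
$$

Then

$$
\sum_iw_ie_i(z)^2\le\prod_jq_{\Sigma_j}(z_j)\le1,\qquad \sum_iw_i\le1. \tag{6}
$$

**Step 2. A lower bound for $\sum_iw_i$.** Let $t$ minimize $F$ on $[0,1]$. Draw $i$ with probability proportional to $\lambda_i^t$, and put $S=\log(N\lambda_i)$. The coordinates of $i$ are independent, $F'(t)=\mathbb ES$, and

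$$
\sum_iw_i=e^{F(t)}\,\mathbb E\min\{e^{(1-t)S},e^{-tS}\}.
$$

If $0<t<1$, then $\mathbb ES=0$. If $t=0$, then $\mathbb ES\ge0$. If $t=1$, then $\mathbb ES\le0$. In each case the minimum inside the expectation is at least $e^{-|S-\mathbb ES|}$.

The variable $S-\mathbb ES$ is a sum of $d$ independent centered terms, each confined to an interval of length $\ell$. By Lemma 3 and (5),

$$
\sum_iw_i\ge\frac{h\,\mathcal E_N}{4(d+1)(1+d\ell^2)^2}. \tag{7}
$$

Let $i_0$ maximize $\langle e_i,1\rangle^2$. By Bessel's inequality, $\langle e_i,1\rangle^2\le1/2$ for $i\ne i_0$. Since $r_1\ge2$, changing the first coordinate of $i_0$ gives an index $i'\ne i_0$ with $w_{i'}\ge hw_{i_0}$. Therefore

$$
\sum_{i\ne i_0}w_i\ge\frac h2\sum_iw_i. \tag{8}
$$

**Step 3. Most vertices of a hypercube are admissible.** Put $D=\prod_jr_j$ and $m=\lceil4b^2d^2\rceil$, and define $\kappa>0$ by

$$
\kappa^{-2}=\max\{128\log(8m^d),\ b^{2\alpha}(d+1)^\alpha\}.
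$$

For $\theta\in\{\pm1\}^D$, let

$$
f_\theta=\kappa\sum_i\theta_i\sqrt{w_i}\,e_i,\qquad A_\theta=1+f_\theta-\int f_\theta .
$$

Call $\theta$ *good* if $\|f_\theta\|_\infty\le1/4$.

Every $v\in U_j$ satisfies $|v(x)-v(x')|\le\|v'\||x-x'|^{1/2}\le b\|v\|_\infty|x-x'|^{1/2}$. Changing one coordinate at a time, we get

$$
|f(z)-f(z')|\le b\|f\|_\infty\sum_j|z_j-z_j'|^{1/2}\quad\text{for }f\in\textstyle\bigotimes_jU_j .
$$

So $\|f\|_\infty$ is at most twice the maximum of $|f|$ over the grid $\{1/m,\ldots,1\}^d$. For uniformly random $\theta$, Hoeffding's inequality and (6) give

$$
\mathbb P(\theta\text{ is not good})\le2m^d\exp\{-1/(128\kappa^2)\}\le1/4 .
$$

For good $\theta$, the function $A_\theta\in\bigotimes_jU_j$ is a density with values in $[1/2,3/2]$. There are at most $(d+1)^\alpha$ partial derivatives of order at most $\alpha$. Each acts on at most $\alpha$ coordinates, so it has $\mathbf L_2$ operator norm at most $b^\alpha$ on $\bigotimes_jU_j$. Since $\|A_\theta-1\|\le\kappa$,

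$$
\|A_\theta\|_{W_2^\alpha}\le1+b^\alpha(d+1)^{\alpha/2}\kappa\le2 .
$$

Thus $A_\theta\in\mathcal F(\mathbf U)$ for every good $\theta$.

**Step 4. Assouad's argument on the good vertices.** Suppose that good vectors $\theta,\theta'$ differ only at an index $i\ne i_0$. Then

$$
\mathrm{KL}(A_\theta^{\otimes N},A_{\theta'}^{\otimes N})\le N\int\frac{(A_\theta-A_{\theta'})^2}{A_{\theta'}}\le8N\kappa^2w_i\le\frac12 .
$$

By Pinsker's inequality, the two sample distributions are within $1/2$ in total variation. Also,

$$
|\langle A_\theta-A_{\theta'},e_i\rangle|=2\kappa\sqrt{w_i}\,(1-\langle e_i,1\rangle^2)\ge\kappa\sqrt{w_i}.
$$

Hence every estimator satisfies

$$
\mathbb E_\theta\langle\widehat A-A_\theta,e_i\rangle^2+\mathbb E_{\theta'}\langle\widehat A-A_{\theta'},e_i\rangle^2\ge\kappa^2w_i/4 .
$$

The $2^{D-1}$ edges in direction $i$ are disjoint, and at most $2^{D-2}$ vertices are not good. So at least $2^{D-2}$ of these edges have two good endpoints. Bessel's inequality gives

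$$
\sup_{A^*\in\mathcal F(\mathbf U)}\mathbb E\|\widehat A-A^*\|^2\ge2^{-D}\sum_{\theta\text{ good}}\mathbb E_\theta\|\widehat A-A_\theta\|^2\ge\frac{\kappa^2}{16}\sum_{i\ne i_0}w_i .
$$

Finally, $\kappa^{-2}\le Cd^\alpha\log d$ and $\ell\le C\log d$, with $C=C(\alpha,b)$. By (7) and (8),

$$
R_N\ge c'd^{-\alpha-5}(\log d)^{-5}\mathcal E_N\ge c\,d^{-\alpha-6}\mathcal E_N.\qquad∎
$$

**Lemma 3.** *Let $Y=Y_1+\cdots+Y_d$, where the $Y_j$ are independent, centered, and each confined to an interval of length $\ell\ge1$. Then*

$$
\mathbb P(|Y|\le\ell)\ge(d+1)^{-1}(1+d\ell^2)^{-2}.
$$

*Proof.* By Cantelli's inequality, $\mathbb P(Y\le1)$ and $\mathbb P(Y\ge-1)$ are both at least $(1+d\ell^2)^{-1}$. Take an independent copy $(Y_j')$ and put $Y^{(k)}=\sum_{j\le k}Y_j'+\sum_{j>k}Y_j$ for $0\le k\le d$. Each $Y^{(k)}$ has the law of $Y$, and consecutive terms differ by at most $\ell$.

The event $\{Y^{(0)}\le1,\ Y^{(d)}\ge-1\}$ has probability at least $(1+d\ell^2)^{-2}$. On this event some $Y^{(k)}$ lies in $[-\ell,\ell]$, because the sequence cannot jump over that interval. A union bound over $k$ finishes the proof. ∎

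### A.3 Proofs of Corollary 1 and Lemma 1

*Proof of Corollary 1.* The upper bound is immediate from Theorem 1. By Lemma 1(d), the function $\phi(t')=\sum_j\log\rho_{t'}(U_j)$ has a subgradient $-x\le0$ at $t$. Take $N=\lceil e^x\rceil\le2e^x$. For every $t'\in(0,1)$,

$$
N^{t'-1}e^{\phi(t')}\ge\tfrac12e^{(t'-1)x+\phi(t')}\ge\tfrac12e^{(t-1)x+\phi(t)}\ge\tfrac12N^{t-1}e^{\phi(t)} .
$$

So $N^{1-t}\mathcal E_N\ge\frac12\prod_j\rho_t(U_j)$, and Theorem 1 applies. ∎

*Proof of Lemma 1.* (a) Let $\Sigma\in\mathcal K(U)$, and work in an eigenbasis of a nonsingular $G(\nu)$, with eigenvalues $g_l$. Then $\sum_l\Sigma_{ll}g_l=\int q_\Sigma\,d\nu\le1$. Concavity of $x^t$ and Hölder's inequality give

$$
\operatorname{Tr}\Sigma^t\le\sum_l\Sigma_{ll}^t\le\Big(\sum_l\Sigma_{ll}g_l\Big)^t\Big(\sum_lg_l^{-s}\Big)^{1-t}\le\{\operatorname{Tr}G(\nu)^{-s}\}^{1-t}.
$$

Conversely, the matrices $G(\nu)$ form a compact convex set containing the identity. So $\operatorname{Tr}G^{-s}$ attains its minimum $\tau$ on this set at some nonsingular $G$. Its derivative in the direction $u(z)u(z)^\top-G$ is nonnegative, which means $u(z)^\top G^{-s-1}u(z)\le\tau$. Hence $\Sigma=G^{-s-1}/\tau$ lies in $\mathcal K(U)$. As $(s+1)t=s$, it has $\operatorname{Tr}\Sigma^t=\tau^{1-t}$.

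(b) Jensen's inequality and $\operatorname{Tr}\Sigma\le1$ give $\operatorname{Tr}\Sigma^t\le n^{1-t}$, with equality exactly at $\Sigma=\mathrm{Id}/n$. Since $\int|u|^2=n$, this matrix is in $\mathcal K(U)$ exactly when $|u|^2\equiv n$.

(c) Take $u_1=1$. For $0<\eta<1$,

$$
\operatorname{diag}\big(1-\eta,\ \eta/\|u_2\|_\infty^2,\ 0,\ldots,0\big)\in\mathcal K(U). \tag{9}
$$

So $\rho_t(U)\ge1-\eta+(\eta/\|u_2\|_\infty^2)^t$, which exceeds one for small $\eta$.

(d) For nonzero $\Sigma\in\mathcal K(U)$, the function $t\mapsto\log\operatorname{Tr}\Sigma^t$ is convex and nonincreasing. A supremum preserves both properties. ∎

## Appendix B. Proofs related to Theorem 2

**Step 1. The estimator.** The ball of radius $L$ in $W_2^\alpha([0,1])$ has an $\mathbf L_2$ net of radius $\delta$ whose log-cardinality is at most $C(L/\delta)^{1/\alpha}$ (Birman and Solomyak, 1967). Let $\mathcal H$ be such a net for $\delta=LN^{-\alpha/(2\alpha+1)}$, and put $\zeta=1/\{Nr^d(d+1)\}$. A *candidate of size $k$* is specified by:

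- for each $j$, an $r$-tuple from $\mathcal H$, whose span we call $V_j$;
- for each $j$, elements $v_{j,1},\ldots,v_{j,r}$ of a fixed $\zeta$-net of the unit ball of $V_j$, chosen inside that ball with at most $(3/\zeta)^r$ points;
- a set $I\subset\{1,\ldots,r\}^d$ of size $k$, and coefficients $c_i\in M\zeta\mathbb Z\cap[-M,M]$ for $i\in I$.

The candidate $g$ is the function $\sum_{i\in I}c_i\bigotimes_jv_{j,i_j}$, clipped to $[0,M]$.

Let $J_k$ be the number of candidates of size $k$, and give each the weight $\Delta(g)=\log J_k+k+1$. Then $\sum_ge^{-\Delta(g)}\le1$. Counting the choices gives

$$
\log J_k\le dr\log\#\mathcal H+(dr^2+k)\log(3/\zeta)+kd\log r,
$$

and therefore

$$
\Delta(g)\le C\big\{dN^{1/(2\alpha+1)}+(d+k)(d+\log N)\big\}. \tag{10}
$$

Let $\widetilde A$ be the candidate selected in Lemma 4.

**Step 2. Approximating the ranges.** Fix $j$ and write $B=\sum_lh_l(z_j)\Psi_l(y)$, with at most $r$ terms and orthonormal $\Psi_l$. Put $h_l^*=\int A^*(\cdot,y)\Psi_l(y)\,dy$. By Cauchy–Schwarz, $\|h_l^*\|_{W_2^\alpha}\le L$. By Bessel's inequality, $\sum_l\|h_l-h_l^*\|^2\le\|A^*-B\|^2$.

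Choose $V_j$ to contain a net point within $\delta$ of each $h_l^*$. Let $P_j$ be the projection onto $V_j$ in the variable $z_j$. Then

$$
\|B-P_jB\|^2=\sum_l\operatorname{dist}(h_l,V_j)^2\le2\|A^*-B\|^2+2r\delta^2 .
$$

The $P_j$ are commuting orthogonal projections, so $P=\prod_jP_j$ satisfies

$$
\|B-PB\|^2\le\sum_j\|B-P_jB\|^2\le2d\|A^*-B\|^2+2dr\delta^2 .
$$

**Step 3. Approximating the core.** Fix $t$, take $\{e_i\}$ and $I$ from Lemma 2, and put $B_I=\sum_{i\in I}\langle B,e_i\rangle e_i$. Then $\|PB-PB_I\|^2\le M^2\mathcal E_{N,t}$.

Choose $v_{j,l}$ within $\zeta$ of $P_je_{j,l}$, and $c_i$ within $M\zeta$ of $\langle B,e_i\rangle$. Replacing one factor at a time shows that the unclipped candidate is within $r^dM(d+1)\zeta=M/N$ of $PB_I$. Clipping cannot increase the distance to $A^*$. We obtain a candidate $g$ of size at most $N\mathcal E_{N,t}$ with

$$
\|g-A^*\|^2\le C\{d\|A^*-B\|^2+d\delta^2+\mathcal E_{N,t}\}.
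$$

**Step 4. The risk.** Apply Lemma 4 and (10). The estimator does not depend on $t$, so we may take the infimum over $t$:

$$
\mathbb E\|\widetilde A-A^*\|^2\le C\big\{d\|A^*-B\|^2+(d+\log N)\mathcal E_N+d^2N^{-2\alpha/(2\alpha+1)}\big\}.
$$

If $N\le r^{(4\alpha+2)d}$, then $\log N\le Cd$. Otherwise $r^d<N^{1/(4\alpha+2)}$, and

$$
\mathcal E_N\log N\le\frac{r^d\log N}{N}\le CN^{-2\alpha/(2\alpha+1)}.
$$

The theorem follows in both cases. ∎

The selection lemma is standard, and we include its proof for completeness.

**Lemma 4.** *Consider finitely many functions $g$ with values in $[0,M]$, and weights with $\sum_ge^{-\Delta(g)}\le1$. Put $\Gamma(g)=\|g\|^2-\frac2N\sum_lg(Z_l)$, and let $\widetilde A$ minimize $\Gamma(g)+8M\Delta(g)/N$. If $A^*\le M$, then for every $g$,*

$$
\mathbb E\|\widetilde A-A^*\|^2\le3\|g-A^*\|^2+32M(\Delta(g)+2)/N .
$$

*Proof.* For $f=g-A^*$ we have $|f|\le M$ and $\operatorname{Var}f(Z_1)\le M\|f\|^2$. Put $X_g=N^{-1}\sum_lf(Z_l)-\mathbb Ef(Z_1)$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,

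$$
|X_g|\le\sqrt{2M\|f\|^2y/N}+\frac{4My}{3N}\le\frac{\|f\|^2}4+\frac{4My}N .
$$

With $y=\Delta(g)+x$, this holds for all $g$ simultaneously with probability at least $1-2e^{-x}$. Since $\Gamma(g)-\Gamma(A^*)=\|g-A^*\|^2-2X_g$, minimality of $\widetilde A$ then gives

$$
\tfrac12\|\widetilde A-A^*\|^2\le\tfrac32\|g-A^*\|^2+16M(\Delta(g)+x)/N .
$$

Integrating this tail bound over $x>0$ proves the lemma. ∎

## Appendix C. Proofs related to Theorem 3

Let $n=\dim U$ and take $u_1=1$. Constants in this appendix may depend on $U$. For $\eta\ge0$, define

$$
\begin{aligned}
\omega(\eta)&=\max\{\lambda_2(\Sigma):\ \Sigma\in\mathcal K(U),\ \operatorname{Tr}\Sigma\ge1-\eta\},\\
\widetilde\omega(\eta)&=\max\{\lambda_2(\Sigma):\ \Sigma\succeq0,\ \|1-q_\Sigma\|\le\eta\}.
\end{aligned}
$$

Both feasible sets are nonempty and compact. Lemma 5 gives a rational $\beta\in[0,1]$ with $\omega(\eta)\asymp\widetilde\omega(\eta)\asymp\eta^\beta$ on $(0,1]$. This is the exponent in the theorem.

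We use two elementary facts.

**(F1)** Let $\Sigma'$ be $\Sigma$ with its first row and column set to zero. Then $q_\Sigma-q_{\Sigma'}\in U$, and interlacing gives $\lambda_2(\Sigma)\le\operatorname{Tr}\Sigma'$. In terms of the functions $\psi_l$ of Section 1.5, $\operatorname{Tr}\Sigma'=\sum_l\|\psi_l-\int\psi_l\|^2$.

**(F2)** Suppose the functions defining $\Sigma_\sigma$ include $\phi_\sigma$ and $\sigma^a\psi$. Suppose also that $\psi$ is fixed and nonconstant, $a>0$, and $\phi_\sigma$ tends to a nonzero constant as $\sigma\downarrow0$. Then $\lambda_2(\Sigma_\sigma)\ge c\sigma^{2a}$ for small $\sigma$. Indeed, the Gram matrix of $(\phi_\sigma,\psi)$ has a positive definite limit, and adding further squares cannot decrease $\lambda_2$.

### C.1 Proof of Theorem 3

**Step 1. Reduction to one variable.** For $x>0$, put

$$
\Lambda(x)=\inf_{0<\gamma<1}\frac{\log\rho_{1-\gamma}(U)+x}{\gamma}.
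$$

Then $\mathcal E_N<e^{-dx}$ exactly when $\log N>d\Lambda(x)$. Since $\rho_t(U)\ge1$, we also have $\Lambda(x)\ge x$ and $\Lambda(3x)\le3\Lambda(x)$.

Take $x=\log(1/\epsilon)/d\in(0,1]$ and let $d$ be large. By Theorem 1, $R_N\le\epsilon^2$ implies $\mathcal E_N\le\epsilon^2d^{\alpha+6}/c<\epsilon$. Conversely, $\mathcal E_N<\epsilon^3$ implies $R_N\le2M^2\epsilon^3\le\epsilon^2$. Hence

$$
d\Lambda(x)\le\log N^*(d,\epsilon)\le d\Lambda(3x)+1\le4d\Lambda(x). \tag{11}
$$

To prove (4), it remains to show that $\Lambda(x)\asymp x^\beta\log(e/x^\beta)$ on $(0,1]$.

**Step 2. Lower bound for $\Lambda$.** Let $\Sigma\in\mathcal K(U)$ have trace $T\ge1-x/2$, and put $H(\Sigma)=\sum_l\lambda_l\log(1/\lambda_l)\ge0$. Jensen's inequality with weights $\lambda_l/T$ gives

$$
\log\operatorname{Tr}\Sigma^{1-\gamma}\ge\log T+\gamma H(\Sigma)/T\ge-x+\gamma H(\Sigma).
$$

Therefore

$$
\Lambda(x)\ge H(\Sigma). \tag{12}
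$$

Choose $\Sigma$ attaining $\omega(x/2)$. Then $\lambda_2\asymp x^\beta$ and $\lambda_2\le1/2$, so

$$
\Lambda(x)\ge\lambda_2\log(1/\lambda_2)\ge c\,x^\beta\log(e/x^\beta).
$$

**Step 3. Upper bound for $\Lambda$.** If $\beta=0$, Lemma 1(b) gives $\Lambda(x)\le\log n+1$, as required.

Suppose $\beta>0$. Let $\Sigma\in\mathcal K(U)$ and $\eta=1-\operatorname{Tr}\Sigma$. By Lemma 5, and by monotonicity of $\omega$ when $\eta=0$, there is $C_1\ge1$ with

$$
\sum_{l\ge2}\lambda_l\le1-\lambda_1\le\eta+n\omega(\eta)\le C_1\eta^\beta .
$$

Set $\gamma=x^{1-\beta}/\{2C_1\log(e/x)\}$. Then $x^{-\gamma}\le1+2\gamma\log(1/x)\le3$.

For $y>0$, the weighted arithmetic–geometric mean inequality gives $\lambda^{1-\gamma}\le y^{-\gamma}\{(1-\gamma)\lambda+\gamma y\}$. Use $y=1$ for $\lambda_1$ and $y=x$ for the other eigenvalues. We get

$$
\begin{aligned}
\operatorname{Tr}\Sigma^{1-\gamma}
&\le1-\eta+\gamma(1-\lambda_1)+2\gamma\log(1/x)\sum_{l\ge2}\lambda_l+3nx\\
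&\le1-\eta+x^{1-\beta}\eta^\beta+3nx\\
&\le1+(3n+1)x .
\end{aligned}
$$

Thus $\Lambda(x)\le(3n+2)x/\gamma\le Cx^\beta\log(e/x)$. As $\beta>0$, this is comparable to $x^\beta\log(e/x^\beta)$, and (4) follows.

**Step 4. Part (a).** By compactness, $\beta=0$ exactly when some $\Sigma\succeq0$ of rank at least two has $q_\Sigma\equiv1$. Such a matrix represents $1$ as a nontrivial sum of squares. Conversely, a representation of $1$ of rank one consists of multiples of a continuous $\psi$ with $\psi^2\equiv1$, so it is trivial. This proves the stated criterion.

By (11), it remains to show that $\Lambda(x)\to H^*(U)$ as $x\downarrow0$. Inequality (12) gives $\Lambda(x)\ge H^*(U)$. For the other direction, let $\Sigma_\gamma$ attain $\rho_{1-\gamma}(U)$. Since $\lambda^{1-\gamma}-\lambda\le\gamma\lambda^{1-\gamma}\log(1/\lambda)$, its eigenvalues satisfy

$$
\frac{\log\rho_{1-\gamma}(U)}\gamma\le\sum_l\lambda_l^{1-\gamma}\log(1/\lambda_l).
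$$

Along some sequence $\gamma\downarrow0$, the matrices $\Sigma_\gamma$ converge to some $\Sigma_0\in\mathcal K(U)$. Because $\operatorname{Tr}\Sigma_\gamma^{1-\gamma}\ge1$, we have $\operatorname{Tr}\Sigma_0=1$, and hence $q_{\Sigma_0}\equiv1$. The right side above tends to $H(\Sigma_0)\le H^*(U)$. Thus

$$
\limsup_{x\downarrow0}\Lambda(x)\le\inf_\gamma\frac{\log\rho_{1-\gamma}(U)}\gamma\le H^*(U).
$$

**Step 5. Part (b).** Suppose $w=\sum_l\psi_l^2\in U$ is a nontrivial sum of squares. Then

$$
(1-\sigma^2w/2)^2+\sum_l(\sigma\psi_l)^2=1+\sigma^4w^2/4 .
$$

Every function squared on the left lies in $U$. By (F2), $\widetilde\omega(C\sigma^4)\ge c\sigma^2$ for small $\sigma$, so $\beta\le1/2$.

Suppose instead that $U$ contains no nontrivial sum of squares. Then $q_{\Sigma'}\notin U$ for every nonzero $\Sigma'\succeq0$ with zero first row and column. Compactness and homogeneity give $\operatorname{dist}(q_{\Sigma'},U)\ge c\operatorname{Tr}\Sigma'$. By (F1), every $\Sigma\succeq0$ satisfies

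$$
c\,\lambda_2(\Sigma)\le\operatorname{dist}(q_{\Sigma'},U)=\operatorname{dist}(q_\Sigma,U)\le\|q_\Sigma-1\| .
$$

So $\widetilde\omega(\eta)\le\eta/c$, and $\beta=1$. ∎

### C.2 The exponent

**Lemma 5.** *There is a rational $\beta\in[0,1]$ with $\omega(\eta)\asymp\widetilde\omega(\eta)\asymp\eta^\beta$ for $0<\eta\le1$.*

*Proof.* The functions $1-q_\Sigma$ lie in the finite-dimensional space spanned by the products $u_lu_{l'}$. On this space, $\|q\|_\infty\le C_0\int|q|$ for some $C_0$.

If $\Sigma$ is feasible for $\omega(\eta)$, then $\int|1-q_\Sigma|=1-\operatorname{Tr}\Sigma\le\eta$. Hence $\omega(\eta)\le\widetilde\omega(C_0\eta)$.

If $\Sigma$ is feasible for $\widetilde\omega(\eta)$, then $\|1-q_\Sigma\|_\infty\le C_0\eta$. So $\Sigma/(1+C_0\eta)$ lies in $\mathcal K(U)$ and has trace at least $1-2C_0\eta$. Hence $\widetilde\omega(\eta)\le2\omega(2C_0\eta)$ for small $\eta$.

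By (9), $\omega(\eta)\ge c\eta$ for small $\eta$. Both functions are therefore positive, and they are nondecreasing and bounded on $(0,1]$. It suffices to find the order of $\widetilde\omega$ at zero.

The quantity $\|1-q_\Sigma\|^2$ is a quadratic polynomial in the entries of $\Sigma$. By the Tarski–Seidenberg theorem, $\widetilde\omega$ is semialgebraic. A positive semialgebraic function on $(0,1)$ has a Puiseux expansion at zero, so it is asymptotic to $c\eta^\beta$ with $c>0$ and $\beta\in\mathbb Q$ (Basu, Pollack and Roy, 2006, Chapters 2–3). Boundedness gives $\beta\ge0$, and the linear lower bound gives $\beta\le1$. ∎

**Lemma 6.** *If $U=\operatorname{Span}\{1,z^a,z^{a+1},\ldots,z^k\}$ with $a\ge1$ and $k\ge2a$, then $\beta=a/k$.*

*Proof.* **Step 1. $\beta\ge a/k$.** Suppose $\|1-q_\Sigma\|\le\eta\le1$. Write $q_\Sigma=|\Psi|^2$, where $\Psi=(\psi_l)_l=\Psi_0+\sum_{i=a}^k\Psi_iz^i$ has vector coefficients.

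The polynomial $q_\Sigma-1$ has degree at most $2k$ and coefficients of size $O(\eta)$. Hence $|\Psi|\le C$ on $[0,R]$, where $R=\eta^{-1/(2k)}$. Equivalence of norms, applied to $v^\top\Psi(Rz)$ on $[0,1]$ for unit vectors $v$, gives $|\Psi_i|\le CR^{-i}$. By (F1),

$$
\lambda_2(\Sigma)\le\int_0^1|\Psi-\Psi_0|^2\le CR^{-2a}=C\eta^{a/k}.
$$

**Step 2. $\beta\le a/k$.** Consider a random walk $X$ on $\{0,a,a+1,\ldots,k\}$, started at $a$ and stopped at $0$ or $k$. From $a$ it moves to $0$ or $2a$ with equal probability. From $a<i<k$ it moves to $i-1$ or $i+1$ with equal probability.

The walk has finite expected duration. It is a bounded martingale, so it stops at $k$ with probability $a/k$. Let $g_i$ be the expected number of visits to $i$, so that $g_a\ge1$. Summing the expected increments of $z^{2X}$ gives

$$
1-\frac ak+\frac akz^{2k}=(z^a)^2+\frac{g_a}2(1-z^{2a})^2+\sum_{a<i<k}\frac{g_i}2(z^{i-1}-z^{i+1})^2 .
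$$

Replace $z$ by $\sigma z$ and divide by $1-a/k$. The left side becomes $1+O(\sigma^{2k})$, and every function squared on the right lies in $U$. The first two squares satisfy (F2). Hence $\widetilde\omega(C\sigma^{2k})\ge c\sigma^{2a}$ for small $\sigma$, which gives $\beta\le a/k$. ∎
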